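# Negative Adaptation Rates in Test-Time Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive test-time personalization (ATP) learns one adaptation rate for each module of a federated model. Its rates for batch normalization (BN) statistics come out positive under feature shift and negative under label shift, which has been explained only through a one-dimensional example. In this paper, we ask when training the global model forces the negative sign for a running mean. We show that for the usual client populations, the sign is determined by how the loss responds to inflating the within-class noise. If the loss is convex in the activations, the response is nonnegative for every data distribution. For a hidden layer followed by an arbitrary network, we give two exact characterizations among noise laws shared by the classes. The sign is guaranteed at every local optimum of the BN weight and bias if and only if the noise is Gaussian. It is guaranteed at every global optimum if and only if the noise is self-decomposable, that is, in Lévy's class L. In the second case, no momentum in $[0,1]$ improves on the unadapted model under Dirichlet label shift, at any batch size. A mirror result excludes negative rates under feature shift, which proves a trade-off between the two shifts.

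## 1 Introduction

In test-time personalized federated learning, a new client adapts a global model using only its unlabeled data. ATP [1] does this by moving each module along an unsupervised direction, at a rate learned on the source clients. For the running mean $\mu$ of a BN layer and a batch mean $\bar z$, the update is $\mu\leftarrow\mu+\alpha(\bar z-\mu)$.

Earlier methods take $\alpha\in[0,1]$, which aligns the client with the source. ATP leaves $\alpha$ unconstrained, and under label shift it learns $\alpha<0$ [1, Figure 4]. Bao et al. illustrate this with two Gaussian classes on the line, where a negative rate moves the threshold in favor of the client's majority class.

This explanation leaves two difficulties. First, a hidden layer has no threshold. Shifting its mean changes the logits through a nonlinear network, by a different amount for each input. Second, the global model was never trained to respond well to such shifts. We ask:

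> *When does ordinary training of the global model force the adaptation rate to be negative under label shift?*

Our answer starts from a symmetry. Under label shift, the batch mean leans toward the class of the sample being classified, so a negative rate spreads the class means apart. If the BN weight has been trained, rescaling all activations has no first-order effect. Spreading the means is then equivalent to shrinking the noise. The question becomes whether a trained network always prefers less noise, and this depends on the law of the noise. *Our contributions are the following.*

- We compute the slope of ATP's objective for any network and batch size, and settle its sign for convex losses. (Section 3)
- We characterize the noise laws that force the sign at a hidden layer: Gaussian laws for local optima, and self-decomposable laws for global optima. (Section 4.1)
- We prove a trade-off between label shift and feature shift over whole ranges of rates, and locate the change of sign under hybrid shift. (Section 4.2)
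- We show by examples that a Bayes-optimal network can prefer a positive rate, and that tying the rates within a module matters. (Section 5)

## 2 Related works

**Adapting BN statistics** to the test data goes back to AdaBN [2]. Schneider et al. [3] interpolate between source and test statistics, and TTN [4] learns interpolation weights for each channel. Jhawar and Wang [5] compare keeping and recentering a threshold in a one-dimensional Gaussian model.

**Alignment under label shift** is known to be harmful. Zhao et al. [6] prove an error lower bound for invariant representations. Burns and Steinhardt [7] give examples in which normalizing test features hurts, and Paul [8] reports harm that grows with the mismatch of priors. These works study alignment, whereas we determine on which side of zero a free rate helps. Negative inner learning rates also arise in meta-learning for mixed linear regression [9], through a different mechanism.

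**Comparison of experiments** provides our main tool. Blackwell [10] compares experiments through their risks in all decision problems. For location experiments, this order reduces to adding independent noise [11]. Stone [12] and Lehmann [13] study the effect of rescaling the noise, where self-decomposability and log-concavity appear. The separation argument in Appendix B.4 comes from this literature. The Gaussian computations use the ideas behind Stein's identity [14]. What we add is the reduction from adaptation rates to noise inflation, the trade-off theorem, and converses realized by cross-entropy classifiers with trained BN parameters.

**Comparison with ATP [1].** The example in [1, Appendix C.5] has one channel, two classes, a linear classifier and population statistics. We allow any number of channels and classes, any downstream network, and finite batches that contain the sample being classified. We know of no earlier sign guarantee for a hidden layer.

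## 3 Motivation

In this section, we define the objective of one adaptation rate and reduce its slope to a property of the global model.

### 3.1 Adapting a running mean

**Preliminary.** There are $C$ classes with a positive source prior $p$. A BN layer receives activations $z\in\mathbb R^q$ with finite variance and outputs $\gamma\odot(z-\mu)/\sigma+\beta$, where $\mu=\mathbb Ez$. The rest of the network, called the *head*, acts on this output and may have any depth.

We write $\ell_y(z)\ge0$ for the resulting loss on label $y$. Unless stated otherwise, each $\ell_c$ is Lipschitz and is almost surely differentiable at $z$ given $y=c$. This covers ReLU heads with cross-entropy when $z$ has a density. Let
$$m_c=\mathbb E[z\mid y=c],\qquad \xi=z-m_y,\qquad g=\nabla\ell_y(z).$$
We call $\xi$ the *within-class noise*.

**Clients.** Each client draws a label prior $\pi$ with $\mathbb E\pi=p$ and, independently, a centered offset $\tau\in\mathbb R^q$. Its samples are i.i.d. with
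$$y\sim\pi,\qquad z=m_y+\tau+\varepsilon .$$
The law of $\varepsilon$ given $y$ is centered and is the same for all clients. The source distribution is the mixture over clients, so $\xi=\tau+\varepsilon$. *Label shift* means $\tau=0$, in which case the class-conditional laws are arbitrary. *Feature shift* means $\pi\equiv p$.

**Definition 3.1 (Client populations).** The population is *isotropic* with strength $\rho$ if $\operatorname{Cov}(\pi)=\rho\,(\operatorname{diag}(p)-pp^\top)$. It is *copying* if
$$\pi=\sum_j\theta_j\,\delta_{Y_j}+\Big(1-\sum_j\theta_j\Big)p,$$
where the $Y_j$ are i.i.d. from $p$ and independent of the random weights $\theta_j\ge0$, with $\sum_j\theta_j\le1$.

Copying populations are the species sampling models of [15]. They are isotropic with $\rho=\mathbb E\sum_j\theta_j^2$, and they include every Dirichlet prior with mean $p$ [16].

Every population with two classes is isotropic, as is every population invariant under permutations of the classes. The CIFAR-10 step partition of [1] has two entries $0.4$ and eight entries $0.025$. With uniformly chosen major classes, it has $\rho=1/4$.

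**Objective.** A client draws a batch $(z_i,y_i)_{i=1}^B$ with mean activation $\bar z$. With all other rates at zero, ATP's population objective is
$$R(\alpha)=\mathbb E\,\ell_{y_1}\big(z_1-\alpha(\bar z-\mu)\big).\tag{1}$$
The $k$-th step of ATP-online corresponds to batch size $kB$. ATP initializes all rates at zero, so $R'(0)$ is a coordinate of its first population gradient. If $R'(0)>0$, small negative rates help and small positive rates hurt.

**Definition 3.2 (Tuned networks).** For $d,b\in\mathbb R^q$, let
$$L(d,b)=\mathbb E\,\ell_y\big(\mu+d\odot(z-\mu)+b\big),\qquad L_0=L(\mathbf 1,0)=R(0).$$
The network is *stationary*, *locally tuned* or *globally tuned* if $(\mathbf 1,0)$ is respectively a stationary point, a local minimum or a global minimum of $L$.

Changing $(d,b)$ amounts to changing $(\gamma,\beta)$. Each property therefore holds when the BN weight and bias have the corresponding property for the source loss. Nothing is assumed about how the other parameters were trained.

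### 3.2 From label shift to noise inflation

Define
$$S=\mathbb E\langle g,\xi\rangle=\frac{d}{d\lambda}\,\mathbb E\,\ell_y(m_y+\lambda\xi)\Big|_{\lambda=1},\qquad S_\tau=\mathbb E\langle g,\tau\rangle,\qquad T=\mathbb E\langle g,z-\mu\rangle.$$
The quantity $S$ is the marginal cost of inflating the noise. A stationary network has $T=0$.

**Proposition 3.3 (Slope of the objective).** *For every isotropic population,*
$$R'(0)=\Big(1-\frac1B\Big)(\rho S-S_\tau)-\Big(\frac1B+\Big(1-\frac1B\Big)\rho\Big)T.$$
*In particular, a stationary network under label shift has $R'(0)=(1-1/B)\rho S$.*

**Proposition 3.4 (Convex losses).** *If every $\ell_c$ is convex, then $S\ge0$ for all class-conditional laws. For a linear softmax head $f$ with cross-entropy,*
$$S=\mathbb E\,\mathrm{KL}\big(f(z)\,\|\,f(z')\big),$$
*where $z,z'$ are independent source samples with the same label.*

Consider a stationary network with a linear head whose predictions vary within some class. Under isotropic label shift with $\rho>0$ and $B\ge2$, the function $R$ is convex and $R'(0)>0$. Hence every positive rate is strictly harmful, and some negative rate is strictly helpful. This requires neither calibration nor Gaussian features.

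At a hidden layer the loss is not convex, so we need a different argument.

## 4 Theoretical analysis

In this section, we allow arbitrary heads. Full proofs are in Appendix B.

### 4.1 Which noise laws force the sign?

**Definition 4.1 (Self-decomposability).** A random vector $\xi$ is *self-decomposable* if, for every $\lambda>1$, there is $N_\lambda$ independent of $\xi$ with $\lambda\xi\overset d=\xi+N_\lambda$.

These laws form Lévy's class L [17]. It contains the Gaussian, Laplace, logistic, Student, gamma and log-normal laws, and it is closed under affine maps and independent sums [17, 18]. Its members are infinitely divisible, so it contains no bounded law other than a point mass. On the line, its members are unimodal [19].

Fix a centered law $\nu$ on $\mathbb R^q$ with finite variance. A *$\nu$-task* is a label shift problem in which $\xi\sim\nu$ is independent of $y$. The number of classes, the prior and the class means are arbitrary.

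**Theorem 4.2 (Characterization).** *Consider isotropic populations with $\rho>0$ and batch sizes $B\ge2$.*

*(a) $R'(0)\ge0$ holds for every locally tuned network on every $\nu$-task if and only if $\nu$ is Gaussian.*

*(b) $R'(0)\ge0$ holds for every globally tuned network on every $\nu$-task if and only if $\nu$ is self-decomposable.*

*When the condition on $\nu$ holds, the inequality is strict if $\nu$ is not a point mass and, for some $c>0$,*
$$L(\mathbf 1,b)\ge L_0+c\min(|b|^2,1)\tag{2}$$
*for all $b$ near $0$ in (a), or for all $b$ in (b).*

*When the condition on $\nu$ fails, there is a counterexample with two balanced classes, cross-entropy loss and a smooth head. It has $R'(0)<0$ for every population with $\rho>0$ and every $B\ge2$.*

The two parts reflect one mechanism. Inflating self-decomposable noise has the same effect as perturbing the BN bias at random, and this cannot improve an optimal bias. For Gaussian noise the perturbation is a diffusion, which explores only a neighborhood of the optimum. For other self-decomposable laws it has jumps, so local optimality no longer suffices. The converses show that no other noise law gives a guarantee.

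### 4.2 Trade-off between label shift and feature shift

Global tuning also controls rates far from zero.

**Theorem 4.3 (Trade-off).** *Let the network be globally tuned for any nonnegative measurable loss, and let $B\ge1$.*

*(a) Under label shift with a copying population, suppose that $\xi$ is self-decomposable and independent of $y$. Then $R(\alpha)\ge R(0)$ for all $\alpha\in[0,1]$.*

*(b) Under feature shift, suppose that $\tau$ is self-decomposable. Then $R(\alpha)\ge R(0)$ for all $\alpha\le0$, whatever the law of $\varepsilon$.*

A Bayes classifier is globally tuned for the 0–1 loss, so for such a classifier the theorem also applies to accuracy. By Theorem 4.2(b), self-decomposability cannot be weakened in (a).

**Corollary 4.4 (Hybrid shift).** *Let the population be isotropic and the network locally tuned. Let $\tau\sim\mathcal N(0,\Sigma_\tau)$, and let $\varepsilon\sim\mathcal N(0,\Sigma_\varepsilon)$ be independent of $y$, with $\Sigma_\varepsilon\succ0$. Then $H=\nabla_b^2L(\mathbf 1,0)$ is positive semidefinite, and*
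$$R'(0)=\Big(1-\frac1B\Big)\big[\rho\operatorname{tr}(H\Sigma_\varepsilon)-(1-\rho)\operatorname{tr}(H\Sigma_\tau)\big].$$

For $H\ne0$ and $B\ge2$, the preferred sign changes at
$$\frac{\operatorname{tr}(H\Sigma_\tau)}{\operatorname{tr}(H\Sigma_\varepsilon)}=\frac{\rho}{1-\rho}.$$
This threshold does not depend on the batch size. It equals $1/3$ for the step partition above.

These results give a rigorous form of the trade-off observed in [1, Figure 3]. Take nonsingular Gaussian $\tau$ and $\varepsilon$, a batch size $B\ge2$, and two federations:

- The first has Dirichlet label shift, and the whole noise $\tau+\varepsilon$ is redrawn for each sample.
- The second has feature shift, with one draw of $\tau$ for each client.

Their pooled source distributions are identical, so they can share a globally tuned model. If $H\neq0$, each federation is strictly improved by some rate, but no rate $\alpha\le1$ improves both. In particular, the correct sign cannot be learned from the pooled source distribution.

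## 5 Examples

In this section, we examine the hypotheses through two questions:

- **RQ1**: Does a Bayes-optimal head guarantee the sign?
- **RQ2**: Are isotropy and a shared rate for the module needed?

### 5.1 RQ1: Does a Bayes-optimal head guarantee the sign?

**Proposition 5.1 (Bayes heads).** *Let $\xi$ be independent of $y$ with density $e^{-V}$, where $V$ is $C^2$ with bounded Hessian. Let the head output the source posterior, and use cross-entropy.*

*(a) If $V$ is convex, then $S\ge0$.*

*(b) There is a two-class example on the line with $S<0$.*

Even a perfect network can therefore prefer a positive rate under pure label shift.

Bayes optimality does enlarge the class of good noise laws. On the line, the sum of a Gaussian and an independent uniform variable satisfies (a). Its characteristic function has zeros, so it is not infinitely divisible. For this noise, every Bayes head has $S\ge0$, while Theorem 4.2(b) supplies a globally tuned network with $S<0$.

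### 5.2 RQ2: Are isotropy and a shared rate needed?

**Proposition 5.2 (Two reversals).** *Let $B\ge2$. Each of the following occurs under label shift with Gaussian noise and a linear Bayes head.*

*(a) With three classes and a population that is not isotropic, $R'(0)<0$.*

*(b) With two classes and two channels, $R'(0)>0$, but the slope for a rate applied to the second channel alone is negative.*

Part (b) shows that the sign guarantee depends on ATP's choice of one rate per module. It does not extend to channel-wise rates.

### 5.3 Further discussion

**Approximately Gaussian layers.** The guarantee in Theorem 4.2(a) is stable, even when the noise depends on the class. Suppose that each $\ell_c$ is $C^2$ with bounded Hessian. Suppose also that each class has a square-integrable Stein kernel $\Gamma=\Gamma_y(\xi)$, meaning that
$$\mathbb E[\langle\xi,F(\xi)\rangle\mid y]=\mathbb E[\langle\Gamma,\nabla F(\xi)\rangle\mid y]$$
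for all Lipschitz $C^1$ vector fields $F$. Linear fields give $\mathbb E\Gamma=\Sigma:=\operatorname{Cov}(\xi)$. Taking $F=\nabla\ell_y(m_y+\cdot)$ and applying Cauchy–Schwarz gives
$$|S-\operatorname{tr}(H\Sigma)|\le\|\Gamma-\Sigma\|_{L^2}\,\|\nabla^2\ell_y(z)-H\|_{L^2},\qquad H=\mathbb E\nabla^2\ell_y(z).$$
A locally tuned network has $H\succeq0$. The sign therefore persists whenever the right side is smaller than $\operatorname{tr}(H\Sigma)$.

**Weight decay.** Stationarity with a penalty $\frac\eta2|\gamma|^2$ gives $T=-\eta|\gamma|^2$. The resulting term in Proposition 3.3 favors a negative rate.

## 6 Conclusion

In this paper, we determine when training forces ATP's rate for a running mean to be negative under label shift. Convex losses need no assumption on the noise. For arbitrary heads and noise shared by the classes, the exact condition is Gaussianity at local optima and self-decomposability at global optima. Two natural next steps are the exact class of noise laws for Bayes heads and the sign of the rate for running variances.

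## A More discussions

**Limitations.** Our results concern population losses and one running mean at a time. For simultaneous adaptation of many modules, they describe the gradient at ATP's initialization, but not the joint optimum. We assume that the head sees the input only through the BN layer, and that the layer does not share statistics across spatial positions. The convolutional residual networks tested in [1] do not satisfy these assumptions. We report no experiments.

## B Proofs

### B.1 Slope of the objective

**Proof of Proposition 3.3.** Write $g_1=\nabla\ell_{y_1}(z_1)$. The loss is Lipschitz, so dominated convergence gives
$$R'(0)=-\mathbb E\langle g_1,\bar z-\mu\rangle=-\frac TB-\Big(1-\frac1B\Big)\mathbb E\langle g_1,z_2-\mu\rangle.$$
Isotropy says that $\Pr(y_2=c\mid y_1)=\rho\,\mathbb 1\{c=y_1\}+(1-\rho)p_c$. Given $y_1$, the pair $(\tau,\varepsilon_1)$ is independent of $\pi$. Hence
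$$\mathbb E[z_2-\mu\mid y_1,\tau,\varepsilon_1]=\rho(m_{y_1}-\mu)+\tau.$$
Since $\mathbb E\langle g,m_y-\mu\rangle=T-S$, we obtain $\mathbb E\langle g_1,z_2-\mu\rangle=\rho(T-S)+S_\tau$, which proves the formula. Finally, $T=\sum_j\partial_{d_j}L(\mathbf 1,0)$ vanishes at a stationary network. ∎

**Proof of Proposition 3.4.** Let $z'$ be an independent copy of $z$ given $y$. Then
$$S=\mathbb E\langle\nabla\ell_y(z),z-z'\rangle=\tfrac12\mathbb E\langle\nabla\ell_y(z)-\nabla\ell_y(z'),z-z'\rangle.$$
This is nonnegative for convex $\ell_y$. For a linear softmax head, the last inner product equals
$$\sum_c\big(f_c(z)-f_c(z')\big)\big(\log f_c(z)-\log f_c(z')\big),$$
which is the sum of the two KL divergences. They have the same expectation. ∎

### B.2 Sufficiency and the trade-off

**Lemma B.1 (Inflating the noise).** *Let the network be globally tuned. Suppose that $z=\mu+X+\zeta$, where $\zeta$ is self-decomposable and independent of $(X,y)$. For all $0\le a\le a'$ and $v\in\mathbb R^q$,*
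$$\mathbb E\,\ell_y(\mu+aX+a'\zeta+v)\ge L_0.$$

*Proof.* If $a>0$, write $(a'/a)\zeta\overset d=\zeta+N$, with $N$ independent of $(X,y,\zeta)$. The left side equals $\mathbb E\,L(a\mathbf 1,aN+v)\ge L_0$. If $a=0$, it equals $\mathbb E\,L(0,a'\zeta+v)\ge L_0$, because $\zeta$ is independent of $y$. ∎

**Proof of Theorem 4.3.** (a) Generate the batch as follows. Given the weights, each sample chooses index $j$ with probability $\theta_j$, and otherwise receives a new private index. Each index carries an independent label drawn from $p$.

Let $I$ be the set of samples that share the index of the first sample, and let $K=|I|\in\{1,\dots,B\}$. Then
$$z_1-\alpha(\bar z-\mu)=\mu+\Big(1-\frac{\alpha K}B\Big)(m_{y_1}-\mu)+\Big(1-\frac\alpha B\Big)\xi_1+v,$$
where
$$v=-\frac\alpha B\Big(\sum_{i\notin I}(m_{y_i}-\mu)+\sum_{i\ge2}\xi_i\Big).$$
The pair $(K,v)$ is independent of $(y_1,\xi_1)$. For $\alpha\in[0,1]$, we have $0\le1-\alpha K/B\le1-\alpha/B$. Condition on $(K,v)$ and apply Lemma B.1 with $\zeta=\xi_1$.

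(b) Put $X_i=m_{y_i}-\mu+\varepsilon_i$. Under feature shift, the pairs $(X_i,y_i)$ are i.i.d. and independent of $\tau$. We have
$$z_1-\alpha(\bar z-\mu)=\mu+\Big(1-\frac\alpha B\Big)X_1+(1-\alpha)\tau-\frac\alpha B\sum_{i\ge2}X_i.$$
For $\alpha\le0$, we have $0<1-\alpha/B\le1-\alpha$. Condition on the last sum and apply Lemma B.1 with $\zeta=\tau$. ∎

**Proof of sufficiency in Theorem 4.2.** Tuned networks are stationary, so by Proposition 3.3 it suffices to determine the sign of $S$. Put $W(b)=L(\mathbf 1,b)-L_0$, and write $(1+t)\xi\overset d=\xi+N_t$. Then
$$S=\lim_{t\downarrow0}\frac{\mathbb E\,W(N_t)}t.\tag{3}$$

(a) For Gaussian noise, take $N_t=\sqrt{2t+t^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. The function $W$ is Lipschitz and nonnegative on a ball around $0$. Gaussian tails make the contribution from outside this ball $o(t)$, so $S\ge0$. Under (2), the same estimate gives $S\ge2c\,\mathbb E|\xi|^2>0$.

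(b) Now $W\ge0$ everywhere, so (3) gives $S\ge0$.

For strictness, let $\varphi$ be the characteristic function of $\xi$. Since $\xi$ is not constant, $|\varphi|$ takes values below $1$ arbitrarily near the origin. The mean value theorem along a ray gives $\omega$ with $\varphi(\omega)\ne0$ and $\omega\cdot\nabla\log|\varphi|(\omega)<0$. For some $c'>0$ and all small $t$,
$$c't\le1-\frac{|\varphi((1+t)\omega)|}{|\varphi(\omega)|}\le1-\mathbb E\cos(\omega\cdot N_t)\le\max(2,|\omega|^2)\,\mathbb E\min(|N_t|^2,1).$$
Together with (2) and (3), this gives $S>0$. ∎

**Proof of Corollary 4.4.** Since $\Sigma_\varepsilon\succ0$, the function $W$ is a Lipschitz function smoothed by a nonsingular Gaussian. It is therefore smooth, with bounded derivatives of every positive order. Local tuning gives $H\succeq0$.

Multiplying $\tau$ by $1+t$ is equivalent in law to adding an independent $\mathcal N(0,(2t+t^2)\Sigma_\tau)$ vector. Taylor expansion of $W$ gives $S_\tau=\operatorname{tr}(H\Sigma_\tau)$. In the same way, $S=\operatorname{tr}(H(\Sigma_\tau+\Sigma_\varepsilon))$. Substitute these in Proposition 3.3. ∎

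### B.3 Necessity of Gaussian noise

We first construct a classifier that turns any test function into a cross-entropy loss. Both converses use it.

Let $u\in C_c^\infty(\mathbb R^q)$ satisfy $u\le1.1$, and define
$$s_u=-\log(2e^{-u/2}-1),\qquad k_u=\log\frac{1+e^{s_u}}2 .$$
Both functions are smooth and vanish outside the support of $u$. If $u\ge0$, then $k_u\ge0$.

Take balanced labels $y=\pm1$ and class means $yM\mathbf 1$, so that $\mu=0$. Let the head output the logit
$$s(x)=s_u(x-M\mathbf 1)-s_u(x+M\mathbf 1).$$
For large $M$, the two terms have disjoint supports, and the cross-entropy is
$$\log(1+e^{-ys(x)})=\log2-\tfrac12u(x-yM\mathbf 1)+k_u(x+yM\mathbf 1).\tag{4}$$

At noise level $\lambda$, the head receives $x=d\odot(yM\mathbf 1+\lambda\xi)+b$. Here $(d,b)$ ranges over all choices of $(\gamma/\sigma,\beta)$. Write the expected loss as $\log2-G_\lambda/4$.

We reparametrize by $b_y=b+yM(d-\mathbf 1)$, so that
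$$d=\mathbf 1+\frac{b_+-b_-}{2M},\qquad b=\frac{b_++b_-}2.$$
By (4),
$$G_\lambda=\sum_{y=\pm1}\mathbb E\big[u(\lambda d\odot\xi+b_y)-2k_u(\lambda d\odot\xi+b_y+2yM\mathbf 1)\big].\tag{5}$$

**Lemma B.2 (Separated classes).** *Let $U_\lambda(b)=\mathbb E\,u(\lambda\xi+b)$. As $M\to\infty$, uniformly on bounded sets of $(b_+,b_-,\lambda)$,*
$$G_\lambda\to\sum_yU_\lambda(b_y),\qquad\partial_\lambda G_\lambda\to\sum_y\partial_\lambda U_\lambda(b_y).$$

*Proof.* On such sets, $d\to\mathbf 1$ uniformly. The terms involving $u$ converge because $u$ and $\nabla u$ are Lipschitz and $\mathbb E|\xi|^2<\infty$. The terms involving $k_u$ and their derivatives are bounded by a constant times $1+|\xi|$. They vanish unless $|\xi|$ exceeds a constant times $M$, so their expectations tend to zero. ∎

**Lemma B.3 (A local test function).** *If $\xi$ is not Gaussian, there is $u\in C_c^\infty$ with $|u|\le1$ such that $U_1$ has a strict local maximum at $0$ and $\mathbb E\langle\xi,\nabla u(\xi)\rangle>0$.*

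*Proof.* Consider the following linear functionals on $C_c^\infty$:
$$\mathbb E\,\partial_ju(\xi),\qquad\mathbb E\,\partial_j\partial_ku(\xi)\ \ (j\le k),\qquad\mathbb E\langle\xi,\nabla u(\xi)\rangle.$$
We claim that they are linearly independent. By smooth cutoff and dominated convergence, any linear relation among them extends to $u(x)=e^{i\omega\cdot x}$. It then reads
$$c\,\omega\cdot\nabla\varphi(\omega)=(ia\cdot\omega-\omega^\top A\omega)\,\varphi(\omega),$$
where $\varphi$ is the characteristic function of $\xi$, the coefficients are real, and $A$ is symmetric.

If $c=0$, the polynomial vanishes near the origin, so the relation is trivial. Otherwise take $c=1$. Solving along rays from $\varphi(0)=1$ gives $\varphi(\omega)=\exp(ia\cdot\omega-\omega^\top A\omega/2)$. This would make $\xi$ Gaussian, and the claim follows.

Independent functionals can be given any prescribed values. Choose $u$ with $\nabla U_1(0)=0$, $\nabla^2U_1(0)=-I$ and $\mathbb E\langle\xi,\nabla u(\xi)\rangle=1$, and rescale it. ∎

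**Proof of necessity in Theorem 4.2(a).** Take $u$ from Lemma B.3. Choose a closed ball $\mathcal B$ around $0$ on which $0$ is the unique maximizer of $U_1$, and on which $\partial_\lambda U_\lambda|_{\lambda=1}>0$.

By Lemma B.2, for large $M$ every maximizer of $G_1$ over $(b_+,b_-)\in\mathcal B\times\mathcal B$ is interior and has $\partial_\lambda G_\lambda|_{\lambda=1}>0$. The corresponding network is locally tuned, and
$$S=-\tfrac14\,\partial_\lambda G_\lambda|_{\lambda=1}<0.$$
Every two-class population is isotropic, so Proposition 3.3 gives $R'(0)<0$. ∎

### B.4 Necessity of self-decomposability

**Lemma B.4 (A global test function).** *If $\xi$ is not self-decomposable, there are $\Lambda>1$ and $w\in C_c^\infty$ with $|w|\le1$ such that*
$$\Delta:=\mathbb E\,w(\Lambda\xi)-\sup_b\mathbb E\,w(\xi+b)\in(0,1].$$

*Proof.* Choose $\Lambda$ for which Definition 4.1 fails. Let $\mathcal K$ be the set of convolutions $\nu*n$, where $n$ ranges over sub-probability measures.

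For $w\in C_0(\mathbb R^q)$, the function $b\mapsto\mathbb E\,w(\xi+b)$ also lies in $C_0$. Hence $n\mapsto\nu*n$ is weak-* continuous, and $\mathcal K$ is convex and weak-* compact. The law of $\Lambda\xi$ is not in $\mathcal K$, because equality of total masses would force $n$ to be a probability measure.

The Hahn–Banach theorem gives $w\in C_0$ that strictly separates this law from $\mathcal K$. Taking point masses for $n$ gives $\Delta>0$. Approximate $w$ uniformly by a function in $C_c^\infty$, and rescale it. The supremum is nonnegative, so $\Delta\le1$. ∎

**Proof of necessity in Theorem 4.2(b).** We construct a classifier whose optimally tuned loss decreases somewhere as the noise grows.

*Step 1: the head.* Take $\Lambda,w,\Delta$ from Lemma B.4. Choose $r$ such that $w$ is supported in the ball of radius $r$ and $\Pr(\Lambda|\xi|>r)<\Delta/20$. Let $0\le\chi\le1$ be smooth, equal to $1$ on that ball, and supported in the ball of radius $2r$.

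Use the construction of Appendix B.3 with $u=\chi+w/10$. Then $0\le u\le1.1$, and
$$U_\lambda(0)\ge0.85\quad(1\le\lambda\le\Lambda),\qquad U_\Lambda(0)\ge\sup_bU_1(b)+\frac\Delta{20}.\tag{6}$$
For the second inequality, note that $U_\Lambda(0)\ge1-\Delta/20+\mathbb Ew(\Lambda\xi)/10$, while $U_1(b)\le1+(\mathbb Ew(\Lambda\xi)-\Delta)/10$.

*Step 2: global maximizers lie in a fixed compact set.* By (6) and Lemma B.2, for large $M$ the choice $b_\pm=0$ gives $G_\lambda>1.6$ for all $\lambda\in[1,\Lambda]$.

Consider any parameters with $G_\lambda\ge1.6$. Since $k_u\ge0$ and $u\le1.1$, each of the two $u$-terms in (5) is at least $0.5$. For each $y$, the event $\{|\lambda d\odot\xi+b_y|\le2r\}$ therefore has probability above $0.45$. It must meet the event $\{\lambda|\xi|\le r\}$, whose probability exceeds $0.95$. Consequently,
$$|b_y|\le2r+r\|d\|_\infty\le3r+\frac rM\max(|b_+|,|b_-|).$$
For $M\ge2r$, this gives $|b_\pm|\le6r$. Thus
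$$G^*(\lambda)=\sup_{d,b}G_\lambda$$
is attained on this compact set for every $\lambda\in[1,\Lambda]$.

*Step 3: an intermediate noise level.* By Step 2, Lemma B.2 and (6), we can fix $M$ so large that $G^*(\Lambda)>G^*(1)$. The function $G^*$ is a maximum of uniformly Lipschitz functions of $\lambda$, so it is Lipschitz. Hence it has a positive derivative at some $\lambda\in(1,\Lambda)$.

Let $(d,b)$ be a global maximizer at this level. The function $\lambda'\mapsto G_{\lambda'}(d,b)$ lies below $G^*$ and touches it at $\lambda$. It follows that $\partial_\lambda G_\lambda(d,b)>0$.

*Step 4: return to the original noise.* Take the $\nu$-task with class means $\pm M\mathbf 1/\lambda$, the same head, and BN parameters $\gamma/\sigma=\lambda d$ and $\beta=b$. The head receives $d\odot(yM\mathbf 1+\lambda\xi)+b$, exactly as before. This network is globally tuned, and
$$S=-\frac\lambda4\,\partial_\lambda G_\lambda(d,b)<0.$$
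Proposition 3.3 gives $R'(0)<0$ for every $\rho>0$ and $B\ge2$. ∎

### B.5 Examples

**Proof of Proposition 5.1.** The posterior is $f_c(z)\propto p_ce^{-V(z-m_c)}$. Therefore
$$\nabla\ell_y(z)=\nabla V(z-m_y)-\sum_cf_c(z)\nabla V(z-m_c),$$
which is bounded because $V$ has bounded Hessian.

(a) Given $z$, the label has law $f(z)$. Averaging over it gives
$$S=\tfrac12\,\mathbb E\sum_{c,k}f_c(z)f_k(z)\,\big\langle\nabla V(z-m_c)-\nabla V(z-m_k),\,m_k-m_c\big\rangle.$$
Every term is nonnegative when $V$ is convex.

(b) Let $\xi\sim\frac12\mathcal N(-1,\eta^2)+\frac12\mathcal N(1,\eta^2)$, and take balanced classes with means $0$ and $a$. For each $\eta>0$, the function $V$ has bounded second derivative. Let $h(a)$ be the conditional entropy of $y$ given $z$, which is differentiable in $a$.

As $\eta\to0$, we have $h(1)\to0$ and $h(2)\to\frac12\log2$. For small $\eta$, some $a\in(1,2)$ therefore has $h'(a)>0$. Fix the Bayes head for this $a$. At noise level $\lambda$, its loss is at least the Bayes loss $h(a/\lambda)$, with equality at $\lambda=1$. The derivatives agree there, so $S=-a\,h'(a)<0$. ∎

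**Proof of Proposition 5.2.** (a) Take three balanced classes on the line, with unit variance and means $m=(0,1,M)$. The Bayes head has $g=\sum_cf_c(z)m_c-m_y$. Put $\bar g_c=\mathbb E[g\mid y=c]$.

As $M\to\infty$, the probabilities of confusing the third class with the others decay exponentially in $M^2$. Hence $\bar g\to(a,-a,0)$ for some $a>0$.

Let $\delta=(1,-2,1)$, and let $\pi=p\pm\delta/10$ with equal probabilities. Bayes optimality gives $T=0$ and $\mathbb Eg=0$. The first display in Appendix B.1 then yields
$$R'(0)=-\Big(1-\frac1B\Big)\frac{(\delta\cdot\bar g)(\delta\cdot m)}{100}.$$
This is negative for large $M$, since $\delta\cdot\bar g\to3a$ and $\delta\cdot m=M-2$.

(b) Take two balanced classes, any population with $\rho>0$, and
$$\operatorname{Cov}(\xi)=\Sigma=\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix},\qquad m_+-m_-=(2,1).$$
The Bayes logit has weight vector $v=\Sigma^{-1}(2,1)^\top$, a positive multiple of $(1.1,-0.8)$. Moreover, $H=\kappa vv^\top$ with $\kappa=\mathbb E[f_+f_-]>0$.

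The proof of Proposition 3.3 applies to each channel separately. By Gaussian integration by parts, the slope for channel $j$ is
$$\Big(1-\frac1B\Big)\rho\,\mathbb E[g_j\xi_j]=\Big(1-\frac1B\Big)\rho\,\kappa\,v_j(m_+-m_-)_j.$$
The two slopes are proportional to $2.2$ and $-0.8$ with the same positive constant. The second is negative, while their sum $R'(0)$ is positive. ∎
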